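\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\ldim}{ldim}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\rkp}{\operatorname{rank}_{+}}
\newcommand{\innp}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Intersecting Polytopes by Linear Minimization:\\
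when the distance stops mattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating linear minimization decides whether two polytopes intersect from their linear minimization oracles, with a guarantee that deteriorates as the polytopes approach each other. We determine how far any algorithm must deteriorate. Suppose that both polytopes are projections of unknown linear programs of size $r$, and that they either intersect or have relative distance at least $2^{-L}$. In every fixed dimension $n\ge2$ the optimal number of oracle calls is $\Theta(\min\{L,r^3\})$. In arbitrary dimension our bounds differ by a factor $O(n)$. The lower bound holds for randomized algorithms, although such a linear program has only $O(r^2)$ coefficients. It rests on extended formulations of size $O(N^{1/3})$ for polygons that encode a binary search of depth $N$.
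\end{abstract}

\section{Introduction}

The problem of this paper is to decide whether
\begin{equation}\label{eq:problem}
P\cap Q\neq\emptyset
\end{equation}
for two nonempty polytopes $P,Q\subseteq\RR^n$, each hidden behind a \emph{linear minimization oracle (LMO)}. On input $c\in\RR^n$, the LMO of $P$ returns some minimizer of $\innp{c}{x}$ over $x\in P$.

Braun, Pokutta and Weismantel \cite{BPW} solve \eqref{eq:problem} exactly by Alternating Linear Minimization, a Frank--Wolfe analogue of von Neumann's alternating projections. Their guarantees involve the diameters $D_P,D_Q$ and a distance. For disjoint polytopes this is $\dist(P,Q)$. For intersecting ones it is $\varepsilon_{PQ}$, the least positive distance between the hull of some vertices of $P$ and the hull of some vertices of $Q$. These bounds prompted the study of how close disjoint lattice polytopes can be \cite{DOPP}.

Other methods reduce the dependence on numerical data without removing it. Cutting plane methods are logarithmic in the inverse distance \cite{GLS,LSW}, which is optimal for general convex sets \cite{NY}. Exact algorithms in the oracle model depend on encoding lengths \cite{GLS,FT} or on a condition number \cite{DVZ}. At the other extreme, one can reconstruct the polytopes by probing \cite{DEY}. The cost is then governed by the numbers of vertices and facets, which can be exponential in the size of a description.

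In \cite{BPW}, oracle access is contrasted with descriptions by vertices or by inequalities, for which \eqref{eq:problem} is one small linear program. We consider the situation in between: a small description exists, but only the oracle is available. A measure of size that covers both kinds of description is the \emph{extension complexity} $\xc(P)$, the least $r$ for which
\begin{equation}\label{eq:ef}
P=\{Mz : z\in\RR^r,\ Az=b,\ z\ge0\}
\end{equation}
with real $A,b,M$. Does the distance still matter for such polytopes, and if so, down to which scale?

\subsubsection*{Contribution}

For $r\ge1$ and $L\in\{1,2,\dots,\infty\}$, call $(P,Q)$ an \emph{$(r,L)$-instance} if $\xc(P),\xc(Q)\le r$ and
\[
P\cap Q\neq\emptyset\qquad\text{or}\qquad \dist(P,Q)\ge2^{-L}(D_P+D_Q).
\]
For $L=\infty$ the displayed condition is void. Let $T_n(r,L)$ be the least worst-case number of LMO calls with which an algorithm decides \eqref{eq:problem} on all $(r,L)$-instances in $\RR^n$.

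\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that, for all $n\ge2$ and all $r$ and $L$,
\[
c_1\min\{L,r^3\}\le T_n(r,L)\le c_2\,n\min\{L,r^3\}.
\]
The upper bound is deterministic. The lower bound also holds for randomized algorithms with error probability at most $1/3$.
\end{theorem}

So in fixed dimension the distance governs the complexity down to the scale $2^{-\Theta(r^3)}$ and is irrelevant below it. We know of no earlier analysis of this problem in terms of extension complexity. Only oracle calls are counted, and we do not claim polynomial running time between calls.

\paragraph{A Cubic Lower Bound}
In fixed dimension, \eqref{eq:ef} has $O(r^2)$ real coefficients and every answer of the oracle is an exact real vector. One might therefore expect $O(r^2)$ calls to suffice. We show that already for a polygon and a point, each coefficient can be made to cost $\Omega(r)$ calls. The hard polygons are a version of the nested intervals of Nemirovski and Yudin \cite{NY}. Our main technical result, Theorem~\ref{thm:xc}, is that $N$ levels of nesting fit into an extended formulation of size $O(N^{1/3})$. By comparison, generic polygons with that many vertices need size $\Omega(N^{1/2})$ \cite{FRT}.

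The construction uses the technique of subtracting diagonal blocks of a slack matrix, due to Kwan, Sauermann and Zhao \cite{KSZ} and inspired by Shitov \cite{Shitov}. That technique gives square roots. To reach the cube root we first subtract a matrix of \emph{constant rank}, built from the folding factorization of $(i-j)^2$ \cite{Hrubes}; see also \cite{BN,FRT}. Packing many bits into one real number is similar in spirit to bit extraction in neural networks \cite{BMM}.

\paragraph{A Matching Algorithm}
We compute an exact pair of closest points of $P$ and $Q$ with $O(nr^3)$ calls, for arbitrary real data and arbitrary tie-breaking by the oracles. The algorithm predicts the vertex sets in the manner of Littlestone \cite{Littlestone} and checks the prediction on a small certificate, a scheme familiar from query learning \cite{Hegedus,CF}. The number of wrong predictions is bounded by the linear algebra argument of R\'onyai, Babai and Ganapathy \cite{RBG}. For the Littlestone dimension of zero sets see also \cite{GKNS}.

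\paragraph{Curved Sets}
A description by few real numbers is not enough to make the distance irrelevant. For convex hulls of two parabolic arcs and three points, no fixed number of calls suffices (Proposition~\ref{prop:curved}).

\subsubsection*{Outline}
Section~\ref{sec:cog} recalls the classical bound in terms of the distance. Section~\ref{sec:upper} gives the algorithm whose cost does not depend on the distance. Section~\ref{sec:lower} constructs the hard polygons and completes the proof of Theorem~\ref{thm:main}.

\subsubsection*{Preliminaries}
The \emph{nonnegative rank} $\rkp S$ of a matrix $S$ is the least number of nonnegative rank-one matrices with sum $S$. The \emph{slack matrix} of a polytope has a row for each facet inequality and a column for each vertex, and records the slacks. By Yannakakis' theorem \cite{Yannakakis}, a polytope of positive dimension has extension complexity equal to the nonnegative rank of its slack matrix.

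Replacing $b$ by $\lambda_ib$ in two formulations \eqref{eq:ef}, with $\lambda_1+\lambda_2=1$ and $\lambda_i\ge0$, gives the usual bound
\begin{equation}\label{eq:union}
\xc(\conv(P_1\cup P_2))\le\xc(P_1)+\xc(P_2)+2.
\end{equation}
We also use that $s$ real polynomials of degree at most $\Delta$ in $\ell$ variables, $2\le\ell\le s$, realize at most $(50\Delta s/\ell)^\ell$ sign vectors in $\{-,0,+\}^s$ \cite[Theorem~6.2.1]{Matousek}. The indicator of a statement is written $\one[\cdot]$.

\section{The center of gravity method}\label{sec:cog}

The following bound is standard; see, e.g., \cite{NY}. We include the argument to show that the diameters need not be known.

\begin{proposition}\label{prop:cog}
For finite $L$ we have $T_n(r,L)\le4n(L+2)$.
\end{proposition}
\begin{proof}
Maintain a convex body of directions, initially the ball of radius $2$ about the origin. In each round let $c$ be its centroid, and find a minimizer $z$ of $\innp{c}{\cdot}$ over $P-Q$ with two calls. If $\innp{c}{z}>0$, the polytopes are disjoint. If $z=0$, they intersect. Otherwise keep the directions $c'$ with $\innp{c'-c}{z}\ge0$. This preserves every direction that is positive on $P-Q$. By Gr\"unbaum's inequality \cite{Grunbaum}, a cut through the centroid leaves at most a fraction $1-1/e<2^{-1/2}$ of the volume.

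Suppose $\delta=\dist(P,Q)>0$, and let $z^*$ be the point of least norm in $P-Q$. Every $z\in P-Q$ has $\innp{z^*/\delta}{z}\ge\delta$ and $\norm z\le\delta+D_P+D_Q\le2^{L+1}\delta$. Hence the open ball of radius $2^{-L-1}$ about $z^*/\delta$ is never cut. After $2n(L+2)$ cuts the body is too small to contain this ball, so we may then report that $P$ and $Q$ intersect.
\end{proof}

\section{Closest points from predicted vertices}\label{sec:upper}

A \emph{class} $\mathcal V$ is a family of nonempty finite subsets of $\RR^n$, which we regard as candidate generating sets of a polytope. A \emph{shattered tree} for $\mathcal V$ is a complete binary tree with an affine hyperplane at each inner node and a member of $\mathcal V$ at each leaf. The set at a leaf is required to meet the hyperplane at an ancestor exactly when the leaf lies in the right subtree of that ancestor. The \emph{Littlestone dimension} $\ldim\mathcal V$ is the largest depth of a shattered tree, with $\ldim\emptyset=-1$. For a nonempty class of finite dimension, our prediction is
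\[
\core\mathcal V\doteq\{a\in\RR^n:\ldim\mathcal V_a<\ldim\mathcal V\},
\qquad\text{where }\mathcal V_a\doteq\{V\in\mathcal V:a\notin V\}.
\]

\begin{lemma}[Wrong predictions lower the dimension]\label{lem:reduce}
Let $P=\conv V$ with $V\in\mathcal V$, and let $d=\ldim\mathcal V<\infty$. Then $C=\core\mathcal V$ is finite. In each of the following cases, at most one LMO call yields a subclass of dimension less than $d$ that contains $V$:
\begin{enumerate}
\item[(a)] a point $a\in C\setminus P$ is known;
\item[(b)] a point $u\in P\setminus\conv C$ is known;
\item[(c)] $C$ is empty.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a shattered tree of depth $d$, and let $W_0$ be the union of the sets at its leaves. If $a\notin W_0$, the tree is also shattered for $\mathcal V_a$. Thus $C\subseteq W_0$ is finite. In case (a), take $\mathcal V_a$.

For each $a\in W_0\setminus C$ fix a shattered tree of depth $d$ for $\mathcal V_a$. Let $W\supseteq W_0$ be the finite union of the sets at the leaves of all the trees chosen. Pick $c\ne0$ such that $\innp{c}{\cdot}$ is injective on $W$. In case (b), require also that $\innp cu<\innp ca$ for all $a\in C$. This is possible because these inequalities define a nonempty open set. One call gives $h=\min_{x\in P}\innp cx$. The hyperplane $H=\{x:\innp cx=h\}$ meets $V$, misses $C$, and contains at most one point of $W$.

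If $H$ misses $W_0$, it misses all leaves of the first tree. Otherwise $H\cap W=\{a\}$ with $a\in W_0\setminus C$, and $H$ misses all leaves of the tree for $\mathcal V_a$. If the members of $\mathcal V$ meeting $H$ also had a shattered tree of depth $d$, joining the two trees below a root labelled $H$ would give depth $d+1$. So these members form the required subclass.
\end{proof}

In Algorithm~\ref{alg:predict}, to \emph{reduce} a class means to replace it by the subclass of Lemma~\ref{lem:reduce} and to begin the next round immediately.

\begin{algorithm}
\caption{Closest points from predicted vertices}\label{alg:predict}
\begin{algorithmic}[1]
\Require LMOs of $P,Q$; classes $\mathcal V_P,\mathcal V_Q$ containing generating sets of $P,Q$
\Ensure $x\in P$ and $y\in Q$ with $\norm{x-y}=\dist(P,Q)$
\Loop
\State $C_P\gets\core\mathcal V_P$ and $C_Q\gets\core\mathcal V_Q$; if one is empty, reduce its class
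\State choose closest points $x\in\conv C_P$, $y\in\conv C_Q$ using at most $n+2$ vertices in total\label{l:pair}
\For{each vertex $a$ used, say of $\conv C_X$ with $X\in\{P,Q\}$}
\State call the LMO of $X$ with a $c$ whose only minimizer over $\conv C_X$ is $a$
\State if the answer is not $a$, reduce $\mathcal V_X$\label{l:verify}
\EndFor
\State $u\gets\argmin_{x'\in P}\innp{x-y}{x'}$; if $\innp{x-y}{u-x}<0$, reduce $\mathcal V_P$\label{l:u}
\State $v\gets\argmin_{y'\in Q}\innp{y-x}{y'}$; if $\innp{y-x}{v-y}<0$, reduce $\mathcal V_Q$\label{l:v}
\State \Return $(x,y)$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Algorithm~\ref{alg:predict} is correct and makes at most $(n+5)(\ldim\mathcal V_P+\ldim\mathcal V_Q+1)$ calls.
\end{proposition}
\begin{proof}
Prescribing the difference of two convex combinations takes $n+2$ linear equations in their coefficients. A basic nonnegative solution gives the pair in Line~\ref{l:pair}.

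Suppose the answer in Line~\ref{l:verify} is $u\ne a$. If $\innp cu>\innp ca$, then $a\notin X$, which is case (a) of the lemma. Otherwise $u\notin\conv C_X$, which is case (b). Since $x$ is the projection of $y$ onto $\conv C_P$, the inequality in Line~\ref{l:u} implies $u\notin\conv C_P$, so case (b) applies. Line~\ref{l:v} is symmetric. Hence every round but the last lowers a dimension, and neither class becomes empty. A round makes at most $(n+2)+2+1$ calls.

In the last round all vertices used were returned by the oracles, so $x\in P$ and $y\in Q$. The two final tests give $\innp{x-y}{x'-y'}\ge\norm{x-y}^2$ for all $x'\in P$ and $y'\in Q$. Therefore $(x,y)$ is a closest pair.
\end{proof}

We now specify the classes. Let $E\subseteq\RR^n$ be a linear subspace of dimension at most $r$. Consider triples $\theta=(A,b,M)$ with $A\in\RR^{k\times r}$ and $b\in\RR^k$ for some $0\le k\le r$, where the $r$ columns of $M$ lie in $E$. A \emph{feasible basis} is a set $B$ of $k$ columns with $\det A_B\ne0$ and $A_B^{-1}b\ge0$. Let $\mathcal V(r,E)$ consist of all nonempty sets
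\[
V_\theta=\{M_BA_B^{-1}b : B\text{ is a feasible basis}\}.
\]

\begin{proposition}\label{prop:ldim}
$\ldim\mathcal V(r,E)<40r^3$.
\end{proposition}
\begin{proof}
The \emph{type} of $\theta$ consists of $k$ and the set of feasible bases. For fixed $k$, Cramer's rule shows that the type is determined by the signs of the maximal minors of $(A\mid b)$. After padding, these are $2^{r+1}$ polynomials of degree at most $r$ in $r(r+1)$ variables. The number of types is thus at most $(r+1)(50\cdot2^r)^{r(r+1)}\le2^{15r^3}$.

Take a shattered tree of depth $d$, and choose a triple $\theta_\ell$ for each leaf $\ell$. Fix a type. For a hyperplane $H=\{x:\innp cx=h\}$ put
\[
f_H(\theta)=\prod_B\bigl(\innp{c}{M_B\operatorname{adj}(A_B)b}-h\det A_B\bigr),
\]
where $B$ runs over the feasible bases of this type. This polynomial has at most $3r^2$ variables and degree at most $(r+1)2^r\le4^r$. For $\theta$ of the fixed type, it vanishes exactly when $V_\theta$ meets $H$.

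For a leaf $\ell$ of this type, let $g_\ell$ be the product of the $f_H$ over those ancestors whose hyperplane $H$ misses $V_{\theta_\ell}$. Then $g_\ell(\theta_\ell)\ne0$. If $\ell'$ has the same type and lies to the right of $\ell$, the factor at their last common ancestor gives $g_\ell(\theta_{\ell'})=0$. So the $g_\ell$ are linearly independent. Their degrees are at most $d4^r$, and hence there are at most $((d+1)4^r)^{3r^2}$ of them. Summing over the types and taking logarithms,
\[
d\le21r^3+3r^2\log_2(d+1).
\]
For $d=40r^3$ we have $\log_2(d+1)\le6r$, so the right side is at most $39r^3$. Thus there is no shattered tree of this depth, and consequently no deeper one.
\end{proof}

\begin{theorem}[Exact closest points]\label{thm:upper}
If $\xc(P),\xc(Q)\le r$, then a closest pair of points of $P$ and $Q$ can be found with at most $4n+80(n+5)r^3$ LMO calls.
\end{theorem}
\begin{proof}
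First find the linear span $E$ of $P$ with $2n$ calls. Start from $E=F=\{0\}$ and repeat the following $n$ times: choose $c\ne0$ orthogonal to $E+F$ and query $\pm c$. If both optimal values vanish, add $c$ to $F$. Otherwise add an answer of nonzero value to $E$. At the end $E+F=\RR^n$, $E\subseteq\operatorname{span}P$ and $F\perp P$, so $E=\operatorname{span}P$.

By \eqref{eq:ef}, $\dim E\le r$. We may assume that $A$ has full row rank, and we may compose $M$ with the orthogonal projection onto $E$. A feasible and bounded linear program in standard form has a basic optimal solution, so $P=\conv V_\theta$ with $V_\theta\in\mathcal V(r,E)$. Treat $Q$ in the same way, and apply Propositions~\ref{prop:alg} and~\ref{prop:ldim}.
\end{proof}

\begin{remark}[Unknown extension complexity]
The drop in dimension in Lemma~\ref{lem:reduce} does not use $V\in\mathcal V$, and any pair returned by the algorithm has been verified by the oracles. So we can guess $r$, starting from a positive integer just large enough to bound the dimensions of the two spans, and double it whenever a class becomes empty. This costs a constant factor.
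\end{remark}

\section{Polygons that hide a binary search}\label{sec:lower}

We identify a point $v\in\RR^2$ with the affine function $s\mapsto v_1s+v_2$. A query $c$ with $c_2<0$ is a positive multiple of $-(s,1)$ for some $s$. The LMO answers it with a function that is largest at $s$.

Fix an integer $\nu\ge3$ and put
\[
N=\nu^3,\qquad K=5^{\nu+1},\qquad\Lambda=K^{10}.
\]
Divide $1,\dots,N$ into $\nu^2$ \emph{blocks} of length $\nu$. We write $(j,w)$ for the index $(j-1)\nu+w$, where $1\le j\le\nu^2$ and $1\le w\le\nu$. For $\sigma\in\{\pm1\}^N$ define radii and centers by
\[
\rho_0=1,\qquad\rho_{(j,w)}=\Lambda^{-j}5^{-w},\qquad m_t=2\sum_{u=1}^t\sigma_u\rho_u.
\]
They satisfy
\begin{equation}\label{eq:nested}
\rho_{t+1}\le\rho_t/5,\qquad |m_u-m_t|\le\rho_t/2\quad\text{for }u\ge t.
\end{equation}
Let $P_\sigma$ be the convex hull of the functions
\[
s\mapsto\rho_t\bigl(\pm(s-m_t)-\rho_t\bigr),\qquad0\le t\le N.
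\]
Let $P'_\sigma=\conv(P_\sigma\cup\{0\})$ and $Q=\{0\}$.

The two generators with $t=0$ are the points $(\pm1,-1)$. All others lie in the open square $(-1,1)^2$, so $P_\sigma$ has diameter at most $3$. By \eqref{eq:nested}, every generator has value at most $-\rho_N^2/2$ at $s=m_N\in[-1/2,1/2]$. As $\rho_N\ge5^{-14N}$, we obtain
\begin{equation}\label{eq:distance}
\dist(P_\sigma,Q)\ge\rho_N^2/3\ge2^{-70N}(D_{P_\sigma}+D_Q).
\end{equation}

\begin{proposition}\label{prop:search}
There are LMOs for the polygons $P_\sigma$ and $P'_\sigma$ such that every algorithm that decides whether they meet $Q$, with error probability at most $1/3$, makes at least $N/6$ calls in the worst case.
\end{proposition}
\begin{proof}
Let the LMO of $P_\sigma$ return the lexicographically smallest minimizer. Call a query \emph{separating} if its minimum over $P_\sigma$ is positive. Let the LMO of $P'_\sigma$ return $0$ on separating queries and agree with that of $P_\sigma$ otherwise. The runs on the two polygons coincide until a separating query occurs. Hence, on $P_\sigma$, the algorithm asks such a query with probability at least $1/3$.

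Choose $\sigma$ uniformly at random and reveal its entries only when needed. A query with $c_2\ge0$ is answered by one of $(\pm1,-1)$, independently of $\sigma$, and is not separating. For a query at $s$, scan $t=1,2,\dots,N$, revealing $\sigma_t$ if necessary, and stop once $|s-m_t|\ge2\rho_t$. If the scan stops at $t$, then for all $u>t$, by \eqref{eq:nested},
\[
\rho_u(|s-m_u|-\rho_u)\le\frac{\rho_t}{4}|s-m_t|<\frac{\rho_t}{2}|s-m_t|\le\rho_t(|s-m_t|-\rho_t).
\]
So the answer depends only on $\sigma_1,\dots,\sigma_t$. The right side is positive, so the query is not separating. In particular, after a separating query all $N$ signs have been revealed.

The two possible centers $m_{t-1}\pm2\rho_t$ are $4\rho_t$ apart. Each newly revealed sign therefore stops the scan with conditional probability at least $1/2$. Thus $T$ calls reveal at most $2T$ signs in expectation, and Markov's inequality gives $1/3\le2T/N$.
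\end{proof}

What remains is to show that these polygons have small descriptions, whatever the signs are.

\begin{theorem}[Formulations of cube-root size]\label{thm:xc}
For every $\sigma\in\{\pm1\}^N$, both $P_\sigma$ and $P'_\sigma$ have extension complexity at most $1300\nu$.
\end{theorem}

We prove this by splitting a slack matrix into two parts. The first accounts for the slacks within blocks. It has nonnegative rank $O(\nu)$, and its ordinary rank is constant because it sees the signs of a block through a single integer. The remainder then has constant rank too, and its $\nu^2$ blocks live on widely separated scales. We begin with the tool that handles the remainder.

\subsection{Matrices with separated scales}

We use the following identity twice. If $|\beta|\le\alpha$ and $|\beta'|\le\alpha'$, then
\begin{equation}\label{eq:two}
\alpha\alpha'+\beta\beta'=\tfrac12(\alpha+\beta)(\alpha'+\beta')+\tfrac12(\alpha-\beta)(\alpha'-\beta')
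\end{equation}
is a sum of two products of nonnegative factors. The next lemma plays the role of the ``lampshade'' argument of \cite{KSZ}, and Lemma~\ref{lem:scales} follows their subtraction scheme.

\begin{lemma}[Nearly rank one]\label{lem:near}
Let $Z$ be a matrix of rank at most $d$, and let $F$ be a positive matrix of rank one. If $|Z_{ej}-F_{ej}|\le F_{ej}/(d+1)$ for all $e,j$, then $\rkp Z\le2(d+1)$.
\end{lemma}
\begin{proof}
Rescale rows and columns so that all entries of $F$ are $1$. Let $E=Z-F$ have rank $k\le d+1$. We may assume $k\ge1$. Choose $k$ rows $e_1,\dots,e_k$ of $E$ that span a parallelepiped of maximal volume. By Cramer's rule, $E_{ej}=\sum_l\beta_{el}E_{e_lj}$ with $|\beta_{el}|\le1$. Hence
\[
Z_{ej}=\sum_{l=1}^k\Bigl(1\cdot\frac1k+\beta_{el}E_{e_lj}\Bigr).
\]
Since $|E_{e_lj}|\le1/k$, identity \eqref{eq:two} applies to each summand.
\end{proof}

\begin{lemma}[Separated scales]\label{lem:scales}
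Let $R$ be a nonnegative matrix of rank at most $7$ with columns $j=1,\dots,\nu^2$. Suppose that each row $e$ has a level $\lambda_e\in\frac12\mathbb Z$, and that
\begin{equation}\label{eq:scales}
\bigl|R_{ej}-p_ex_j\Lambda^{\lambda_e-j}-q_ey_j\Lambda^{j-\lambda_e}\bigr|\le K^6
\end{equation}
for some $p_e,q_e,x_j,y_j\in[1/K,K]$. Then $\rkp R\le200\nu$.
\end{lemma}
\begin{proof}
Divide the columns into $\nu$ \emph{runs} of $\nu$ consecutive indices. We treat odd and even runs separately, so keep only the runs of one parity. Distinct runs are now at distance at least $\nu+1$. Say that row $e$ is \emph{near} a run $I$ if $\dist(\lambda_e,I)\le1/2$. Each row is near at most one run.

If $e$ is near $I$, put $U_{ej}=R_{ej'}$, where $j'\in I$ is congruent to $j$ modulo $\nu$. If $e$ is near no run, put $U_{ej}=0$. The matrix $U$ is nonnegative and has at most $\nu$ distinct columns, so $\rkp U\le\nu$. Moreover, $R_{ej}-U_{ej}=0$ when $e$ is near the run of $j$.

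At every other position, $\delta=|j-\lambda_e|\ge1$. Let $F_{ej}$ be the term in \eqref{eq:scales} that contains $\Lambda^{\delta}$. Then $F_{ej}\ge K^{10\delta-2}$, and the term containing $\Lambda^{-\delta}$ is at most $1$. If $e$ is near some run, then $|j'-\lambda_e|\le\nu-1/2\le\delta-1$. So in all cases $U_{ej}\le2K^{10\delta-8}+K^6$, and
\begin{equation}\label{eq:relative}
|R_{ej}-U_{ej}-F_{ej}|\le1+2K^6+2K^{10\delta-8}\le5K^{10\delta-4}\le F_{ej}/8.
\end{equation}

Group together the rows near the same run. Group the other rows by the gap between runs in which their level lies, counting the two unbounded gaps. This gives at most $2\nu+1$ groups. On one group, every column of $R-U$ is a column of $R$ or a difference of two such columns, so $R-U$ has rank at most $7$ there. Discard the zero columns of the group's own run, if it has one. The other columns lie either below all levels of the group or above all of them. On each of these two submatrices $F$ is positive of rank one. By \eqref{eq:relative} and Lemma~\ref{lem:near}, each has nonnegative rank at most $16$. Adding up over both parities,
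\[
\rkp R\le2\bigl(\nu+32(2\nu+1)\bigr)\le200\nu.\qedhere
\]
\end{proof}

\subsection{The extended formulation}

\begin{proof}[Proof of Theorem~\ref{thm:xc}]
Let $P^+_\sigma$ be the convex hull of the generators $v_t=\rho_t(1,-m_t-\rho_t)$ with $1\le t\le N$. The generators with the other sign span a mirror image of $P^+_{-\sigma}$. Only $(\pm1,-1)$ and possibly $0$ remain. By \eqref{eq:union}, it suffices to prove $\xc(P^+_\sigma)\le605\nu+1$ for every $\sigma$.

\emph{Step 1: a convex chain.} Put
\[
g_t=(X_t,Y_t)=(m_t+\rho_t-m_N,\ 1/\rho_t),\qquad1\le t\le N.
\]
Since $(v_t,1)=\rho_t(1,-m_N-X_t,Y_t)$, the cones over $P^+_\sigma$ and over $\conv\{g_t\}$ are linearly isomorphic. Their slack matrices agree up to positive scaling, so we work with the $g_t$. From \eqref{eq:nested} and $X_t-X_{t+1}=\rho_t-(1+2\sigma_{t+1})\rho_{t+1}$ we get
\begin{equation}\label{eq:steps}
\frac{X_t}{\rho_t}\in\Bigl[\frac12,\frac32\Bigr],\qquad
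\frac{X_t-X_{t+1}}{\rho_t}\in\Bigl[\frac25,\frac65\Bigr],\qquad
\rho_{t+1}(Y_{t+1}-Y_t)\in\Bigl[\frac45,1\Bigr].
\end{equation}
The segment $g_tg_{t+1}$ thus has negative slope, with absolute value between $\frac23$ and $\frac52$ times $1/(\rho_t\rho_{t+1})$. These absolute values increase strictly with $t$, so the $g_t$ form a convex chain. The edges of their hull are these segments and one closing edge. Let $S$ be the slack matrix without the row of the closing edge. We show that $\rkp S\le605\nu$.

The slack of the edge $e=g_tg_{t+1}$ at a point $(X,Y)$ is
\begin{equation}\label{eq:slack}
(Y_{t+1}-Y_t)X+(X_t-X_{t+1})Y-(X_tY_{t+1}-X_{t+1}Y_t).
\end{equation}
Call $e$ an \emph{inner edge}, of level $\lambda_e=i$, if both ends lie in block $i$. Call it a \emph{bridge}, of level $\lambda_e=i+\frac12$, if it joins blocks $i$ and $i+1$. For bridges, divide \eqref{eq:slack} by $\Lambda^{1/2}$. By \eqref{eq:steps}, all slack functions then have the form
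\[
\ell_e(X,Y)=p_e\Lambda^{\lambda_e}X+q_e\Lambda^{-\lambda_e}Y-h_e,
\qquad p_e\in[1,K],\quad q_e\in[1/K,1],\quad0\le h_e\le K^5.
\]
For inner edges, $h_e\le8$.

The \emph{local coordinates} of $(X,Y)$ in block $j$ are $(x,y)=(\Lambda^jX,\Lambda^{-j}Y)$. Those of $g_{(j,w)}$ lie in the box $[1/K,1]\times[1,K]$ and are
\begin{equation}\label{eq:local}
x_{jw}=5^{-w}-2\sum_{u=w+1}^{\nu}\sigma_{ju}5^{-u}-\tau_j,\qquad y_{jw}=5^w.
\end{equation}
Here $\sigma_{ju}=\sigma_{(j,u)}$, and $\tau_j=\Lambda^j(m_N-m_{(j,\nu)})$ satisfies $|\tau_j|\le1$.

\emph{Step 2: one integer per block.} Define
\[
a_{j0}=0,\qquad a_{ju}=\sigma_{ju}(2^{u-1}+a_{j,u-1})\quad(1\le u\le\nu),\qquad\kappa_j=a_{j\nu}.
\]
By induction, $1\le|a_{ju}|=2^{u-1}+a_{j,u-1}\le2^u-1$ for $u\ge1$. Consequently
\[
(a_{iu}-a_{ju})^2=(a_{i,u-1}-a_{j,u-1})^2+4|a_{iu}||a_{ju}|\,\one[\sigma_{iu}\ne\sigma_{ju}],
\]
and summing over $u$ gives
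\begin{equation}\label{eq:fold}
(\kappa_i-\kappa_j)^2=4\sum_{u=1}^{\nu}|a_{iu}||a_{ju}|\,\one[\sigma_{iu}\ne\sigma_{ju}].
\end{equation}

\emph{Step 3: the slacks within blocks.} Let $g$ be any point, with local coordinates $(x,y)$ in block $j$. For an inner edge $e$ of level $i$ define
\begin{equation}\label{eq:G}
G_e(j,g)=p_e(x+\tau_j-\tau_i)+q_ey-h_e+K(\kappa_i-\kappa_j)^2.
\end{equation}
In particular $G_e(i,g)=\ell_e(g)$ for all $g$. For bridges put $G_e(j,g)=0$. Let $G$ be the matrix with entry $G_e(j,g_{(j,w)})$ in row $e$ and column $(j,w)$. By \eqref{eq:local} and \eqref{eq:fold}, for an inner edge of level $i$ this entry equals
\[
\ell_e(g_{(i,w)})+4\sum_{u=1}^{\nu}\one[\sigma_{iu}\ne\sigma_{ju}]
\Bigl(K|a_{iu}|\cdot|a_{ju}|+\sigma_{iu}p_e\cdot5^{-u}\one[u>w]\Bigr).
\]
The first term is nonnegative and depends on the column only through $w$. It therefore has nonnegative rank at most $\nu$.

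In each product within the large parentheses, the first factor depends only on the row and the second only on the column. As $p_e\le K|a_{iu}|$ and $5^{-u}\le|a_{ju}|$, identity \eqref{eq:two} shows that the parenthesis has nonnegative rank at most $2$. So does $\one[\sigma_{iu}\ne\sigma_{ju}]$, and their entrywise product has nonnegative rank at most $4$. Altogether $G$ is nonnegative and
\[
\rkp G\le5\nu.
\]

\emph{Step 4: the remainder.} Block $j$ lies in the triangle whose corners are its first point $g_j^1$, the intersection $g_j^2$ of the lines through its first and last inner edges, and its last point $g_j^3$. Both lines have negative slope, so the triangle lies in the bounding box of the block. The local coordinates $(x_j^l,y_j^l)$ of its corners therefore lie in $[1/K,1]\times[1,K]$. Replacing every block by its three corners gives a convex chain with the same bridges. Hence the slack function of every bridge is nonnegative at all corners.

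For $l=1,2,3$, define a matrix with $\nu^2$ columns by
\[
R^l_{ej}=\ell_e(g_j^l)-G_e(j,g_j^l).
\]
The map $g\mapsto\ell_e(g)-G_e(j,g)$ is affine. So column $(j,w)$ of $S-G$ is a convex combination of the $j$th columns of $R^1,R^2,R^3$. We check the hypotheses of Lemma~\ref{lem:scales} for each $R^l$.

By \eqref{eq:G}, every row of $R^l$ is a linear combination of the seven functions
\[
1,\quad\Lambda^{-j}x_j^l,\quad\Lambda^{j}y_j^l,\quad x_j^l+\tau_j,\quad y_j^l,\quad\kappa_j,\quad\kappa_j^2
\]
of $j$. Thus $R^l$ has rank at most $7$.

Since $(\kappa_i-\kappa_j)^2\le4^{\nu+1}\le K$, we have $|G_e(j,g_j^l)|\le4K+8+K^2\le2K^2$. Together with $0\le h_e\le K^5$, this gives \eqref{eq:scales} with $x_j=x_j^l$ and $y_j=y_j^l$.

Finally, $R^l$ is nonnegative. For bridges we saw this above. For an inner edge of level $i$, the entry in column $i$ is zero, and by \eqref{eq:scales} all other entries are at least $K^8-K^6$.

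Lemma~\ref{lem:scales} now gives $\rkp(S-G)\le600\nu$, and hence $\rkp S\le605\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Proposition~\ref{prop:cog} and Theorem~\ref{thm:upper}. For the lower bound let
\[
\nu=\bigl\lfloor\min\{r/1300,\ (L/70)^{1/3}\}\bigr\rfloor.
\]
If $\nu<3$, then $\min\{L,r^3\}$ is bounded, and it suffices that one call is needed to tell whether two unknown points coincide. Otherwise $(P_\sigma,Q)$ and $(P'_\sigma,Q)$ are $(r,L)$-instances by \eqref{eq:distance} and Theorem~\ref{thm:xc}. Proposition~\ref{prop:search} shows that they require $\nu^3/6$ calls. For $n>2$, place them in a coordinate plane and let the oracles ignore the other coordinates of a query.
\end{proof}

\begin{remark}[Further properties of the instances]
The hard instances also satisfy $\varepsilon_{PQ}\ge2^{-L}(D_P+D_Q)$, because a hull of vertices of $P'_\sigma$ that misses the origin lies in $P_\sigma$. Their vertices are rational, with encoding length $O(r^3)$. Moreover, the order $N^{1/3}$ in Theorem~\ref{thm:xc} is optimal: a uniform bound $o(N^{1/3})$ would make Theorem~\ref{thm:upper} contradict Proposition~\ref{prop:search}.
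\end{remark}

\subsection{Curved sets}

Alternating linear minimization applies to all compact convex sets. We close by showing that Theorem~\ref{thm:upper} has no analogue for semialgebraic sets of bounded complexity.

\begin{proposition}\label{prop:curved}
Consider the planar sets that are convex hulls of two parabolic arcs and at most three points. No deterministic algorithm decides whether such a set contains the origin with a bounded number of LMO calls.
\end{proposition}
\begin{proof}
Given $T$, put $k=2^{T+2}$ and $M=4^{k+1}$. For $\zeta\in\{4,4^2,\dots,4^k\}$, let $P_\zeta$ be the convex hull of the functions $\pm s-1$ and the two parabolic arcs
\[
\frac{z-Ms}{M^3z^2}\quad(1\le z\le\zeta/2),\qquad\qquad\frac{z(Ms-z)}{M^3}\quad(2\zeta\le z\le M).
\]
All these functions are negative at $s=\zeta/M$, so $0\notin P_\zeta$. Let the LMO break ties lexicographically. The arcs lie in $(-1,1)^2$, so queries with $c_2\ge0$ reveal nothing and do not separate.

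Suppose $Ms\le\zeta/4$. The second arc is then negative at $s$. The first expression is positive at $z=\zeta/2$ and strictly decreasing in $z$ beyond it. Its maximizers over $[1,\zeta/2]$ are therefore its maximizers over $[1,M]$. So the query does not separate, and its answer is the same for all such $\zeta$.

If $Ms\ge4\zeta$, the first arc is negative at $s$. The second expression is positive at $z=2\zeta$ and strictly increasing in $z$ up to that point. Again the query does not separate, and its answer is the same for all such $\zeta$.

At most two values of $\zeta$ fall under neither case. An adversary with $k'$ candidates for $\zeta$ can thus answer a query and keep at least $(k'-2)/2$ of them. After $T$ calls some candidate $\zeta$ remains. All answers given are valid both for $P_\zeta$ and for $\conv(P_\zeta\cup\{0\})$.
\end{proof}

Theorem~\ref{thm:main} leaves a factor $n$ between the bounds when the dimension grows. We do not know whether $T_n(r,\infty)=O(r^3)$ holds uniformly for $n\le r$. Nor do we know whether polynomially many calls in $n$ and $r$ can be combined with polynomial running time.

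\end{document}
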